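\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sun}{\mathcal{S}_{un}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Group Testing for $s$ Defects in $O(\log\log s)$ Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In group testing one has to identify at most $s$ defective elements among $t$ by asking whether chosen pools contain a defect. We consider deterministic multistage strategies with noiseless tests and a known bound $s\ge2$, and we count tests in the worst case. For every fixed $s$ we give a strategy with $O(\log\log 2s)$ stages and $s\log_2t(1+o(1))$ tests, which matches the information bound. It can be run in time polynomial in $\log t$. For growing $s$ we prove that a strategy with $O(\log\log 2s)$ stages and the optimal number $s\log_2(t/s)(1+o(1))$ of tests exists in the whole range $s=o(t)$.
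\end{abstract}

\section{Introduction}

Suppose that the set $[t]=\{1,\ldots,t\}$ contains an unknown subset of at most $s$ defects. A test is applied to a pool of elements and tells whether the pool contains a defect. A strategy with $p$ \emph{stages} performs its tests in $p$ batches, and it may choose each batch after seeing the outcomes of the earlier ones. Let $N_p(t,s)$ be the least worst-case number of tests of a deterministic strategy that always finds the defects in at most $p$ stages. Each test has two outcomes, so for every $p$ we have the information bound
\begin{equation}\label{info}
N_p(t,s)\ge\log_2\binom ts\ge s\log_2(t/s).
\end{equation}
We ask how many stages are enough to attain this bound asymptotically.

\subsection{Previous results}

Surveys can be found in \cite{DH,AJS}. With no limit on the number of stages, $\log_2\binom ts+O(s)$ tests suffice \cite{Hw}. With one stage and fixed $s$, at least $\Omega(s^2\log t/\log s)$ tests are required \cite{DR}. Two stages already give the right order $O(s\log(t/s))$ \cite{BGV}. For large fixed $s$, the two-stage bound of \cite{DVPS14} exceeds (\ref{info}) by a factor of about $e\ln2$.

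D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS16} proposed to study the hypergraph of all sets that agree with the outcomes. They gave an explicit strategy with $4$ stages and $2\log_2t(1+o(1))$ tests for $s=2$. For general $s$ their strategy has $2s-1$ stages and $(2s-1)\log_2t(1+o(1))$ tests. Vorobyev attained the information bound in $2$ stages for two defects \cite{V19} and in $5$ stages for three defects \cite{V20}, and posed the case $s>3$ as an open problem.

Randomized strategies attain the bound in a constant number of stages for all $s=o(t)$; see \cite{DM} and \cite[Section 5.2]{AJS}. These strategies may err or exceed the stated number of tests with small probability, so they do not bound $N_p(t,s)$.

\subsection{Summary of the results}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Fix $0<\eps\le1/4$ and let $p\ge C\log_2\log_2(1/\eps)$. Then, as $t/s\to\infty$,
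$$
N_p(t,s)\le\bigl(s+\lfloor\eps s\rfloor\bigr)\log_2(t/s)\,(1+o(1))
$$
uniformly in $s\ge2$.
\end{theorem}

The term $\lfloor\eps s\rfloor$ vanishes for $\eps=1/(2s)$. This gives the exact leading constant.

\begin{corollary}\label{exact}
If $p\ge C\log_2\log_2(2s)$, then $N_p(t,s)=s\log_2(t/s)(1+o(1))$ as $t/s\to\infty$, uniformly in $s\ge2$.
\end{corollary}

\begin{corollary}\label{explicit}
For fixed $s\ge2$ there is a strategy with $\lceil C\log_2\log_2(2s)\rceil+2$ stages and $s\log_2t(1+o(1))$ tests, for which membership of an element in a pool and the final answer can be computed deterministically in time polynomial in $\log t$.
\end{corollary}

Thus the coefficient $2s-1$ of \cite{DVPS16} drops to the optimal value $s$, while the number of stages drops from $2s-1$ to $O(\log\log 2s)$. In particular, the problem from \cite{V20} is solved. The constant $C$ is large, so the stage counts of \cite{V19,V20} for $s=2,3$ are not improved. We do not claim that the order $\log\log s$ is necessary.

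Section~\ref{Pre} collects notation and known tools. Section~\ref{Hyp} shows how to finish the search when most defects have been separated from one another. Section~\ref{Layer} describes a procedure that certifies the number of distinct defects almost without waste. In Section~\ref{Search} we combine the two and prove Theorem~\ref{main} and Corollary~\ref{exact}. Section~\ref{Fixed} proves Corollary~\ref{explicit}.

\section{Preliminaries}\label{Pre}

The set of defects is denoted by $\Sun$. We write $\log$ for $\log_2$, $h$ for the binary entropy, and $x_+\eq\max(x,0)$. For binary words, $|x|$ is the weight and $x\vee x'$ is the disjunctive sum. To \emph{test a code} that assigns a word to each element means to perform one test per coordinate. The outcome is the disjunctive sum of the words of the defects. Constants in $O(\cdot)$ are absolute. Terms $o(\cdot)$ may depend on $\eps$, but they are uniform in $s$.

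\begin{lemma}\label{two}
There is a constant $C_0\ge1$ such that the following holds. Given at most $s2^\Delta$ pools, $\Delta\ge1$, and a real $d\ge0$, two stages with at most $C_0(d\Delta+s)$ tests either find all positive pools or show that more than $d$ pools are positive.
\end{lemma}
\begin{IEEEproof}
We may round $d$ down. If $d=0$, test the union. Otherwise treat the $n$ pools as elements. By \cite{BGV}, there are $O(d\log(2+n/d))$ non-adaptive tests such that at most $2d$ elements avoid all negative tests whenever at most $d$ elements are positive. If more than $2d$ remain, report that more than $d$ are positive. If not, test the remaining ones individually. Finally, $d\log(2+n/d)\le d\Delta+d\log(1+s/d)\le d\Delta+2s$.
\end{IEEEproof}

Put $\omega\eq1-2^{-1/2}$. This weight was used for two defects in \cite{DVPS16}, and the next two estimates follow \cite{V19,V20}. Let $x,x'$ be independent uniformly random words of length $n$ and weight $\lfloor(n+1)\omega\rfloor$. For large $n$ and every $y$,
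\begin{equation}\label{pair}
\Pr(x\vee x'=y)\le(n+1)^22^{-n},\qquad \Pr(x\vee x'=y\mid x')\le2^{-0.57n}.
\end{equation}
Indeed, the sum of two words with independent Bernoulli$(\omega)$ entries is uniform, and each such word has the chosen weight with probability at least $1/(n+1)$. For the second bound, $y$ determines $x$ outside the support of $x'$, and $h(\omega)-\omega>0.579$.

We also need expanders. There is a constant $0<\alpha\le1$ such that for every $k\ge2$ some $4$-regular loopless multigraph on $k$ vertices has at least $\alpha\min(i,k-i)$ edges leaving each set of $i$ vertices. For large $k$ a random $4$-regular graph has this property \cite{Bol}. For the finitely many other $k$, take a doubled cycle. Put $\eta\eq\alpha/100$.

\section{Hypergraph approach to almost separated defects}\label{Hyp}

Suppose that we know $k\ge1$ disjoint positive pools, called \emph{cells}, whose union contains $\Sun$. We call $j\eq s-k$ the \emph{deficit}. Let each cell have $2^F$ elements. Let $H$ be a known hypergraph on the union of the cells such that $\Sun$ is a hyperedge, and every hyperedge has size at most $s$ and meets every cell. By $\deg(K)$ we denote the number of hyperedges that contain $K$.

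In the next lemma $G$ measures the information gained by earlier tests. The lemma says that all of it can be used, at a price proportional to the deficit.

\begin{lemma}\label{finish}
There is a constant $C_1\ge1$ with the following property. Suppose that $|G|\le\eta sF$ and
\begin{equation}\label{deg}
\deg(K)\le2^{(s-|K|)F-G+\eta F|K|}\quad\text{for all }K.
\end{equation}
Then $\Sun$ can be found in $4$ stages with at most $sF-G+C_1jF+o(sF)$ tests, as $F\to\infty$.
\end{lemma}
\begin{IEEEproof}
Put $d\eq2000j/\alpha+s/\sqrt F$. If $d>k$, then $s\le2d$, and Lemma~\ref{two} finds $\Sun$ with $O(dF)$ tests. This is enough, since $G\le sF$. So let $d\le k$. Then $k\ge2$ and $j\le k/10$.

\textbf{First stage:} Identify the cells with the vertices of the expander, and put
$$
n\eq\left\lceil\frac{kF-G+2jF+dF}{2k}\right\rceil,\qquad\text{so that}\qquad F/4\le n\le2F.
$$
For each of the $2k$ edges, we test a code of length $n$ on the union of its two cells. All words of all these codes are chosen independently as in (\ref{pair}).

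The \emph{trace} of a hyperedge is the set of those of its elements that are alone in their cells. A trace meets at least $k-j=s-2j$ cells. Call a trace \emph{compatible} with an outcome vector if it produces that outcome on every edge both of whose cells it meets. The trace of $\Sun$ is compatible with the true outcome.

Fix a set $P$ of $i\ge d$ cells and a set $K$ of elements outside these cells. Consider the traces that consist of $K$ and one element from each cell of $P$. If there is such a trace, then $s-2j-i\le|K|\le k-i$. The number of these traces is at most $2^{iF}$, and by (\ref{deg}) it is at most $2^{(i+2j)F-G+\eta F(k-i)}$. Take the geometric mean of the two bounds with weights $1-i/k$ and $i/k$. The logarithm of the number of traces is then at most
\begin{equation}\label{traces}
iF+\frac ik(2jF-G)+\eta F\min(i,k-i).
\end{equation}

Now fix an outcome vector and the words of $K$. Let $e$ edges leave $P$. Then $2i-e/2$ edges lie inside $P$, and at least $e-4j$ edges join $P$ to cells met by $K$. By (\ref{pair}), a given trace is compatible with probability $2^{-f}$, where
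$$
f\ge2ni+0.07ne-2.28nj-O(s\log F)\ge2ni+0.0175\,\alpha F\min(i,k-i)-5jF-O(s\log F).
$$
This exceeds (\ref{traces}) by at least
\begin{equation}\label{slack}
\frac ikdF+0.0075\,\alpha F\min(i,k-i)-5jF-O(s\log F)\ \ge\ 0.005\,\alpha dF-O(s\log F).
\end{equation}
To check the last inequality, treat $d\le i\le k/2$ and $i>k/2$ separately and use $5j\le0.0025\,\alpha d$.

A \emph{chain} is a sequence of compatible traces, each having at least $d$ elements outside the union of its predecessors. Put $\sigma\eq\lceil F^{2/3}\rceil$. Fix a chain of length less than $\sigma$ and the words of its elements. In each cell the next trace has one of the old elements, a new element, or nothing. This gives at most $(\sigma+1)^k=2^{O(s\log F)}$ choices of $(K,P)$. Since $dF\ge s\sqrt F$, bound (\ref{slack}) shows that the expected number of extensions is at most $2^{-0.004\alpha s\sqrt F}$ for large $F$.

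There are at most $2^{4sF}$ outcome vectors. Hence the expected total number of chains of length $\sigma$ is less than $1$. We fix codes for which no outcome vector has such a chain.

\textbf{Second stage:} Take a maximal chain for the observed outcome and test its elements individually. This takes at most $\sigma s=o(sF)$ tests. By maximality, fewer than $d+2j$ defects remain unknown.

\textbf{Third and fourth stages:} Find the remaining defects by Lemma~\ref{two}.

The total number of tests is at most $2kn+O(dF)+o(sF)\le sF-G+O(jF)+o(sF)$.
\end{IEEEproof}

\section{Counting defects in one layer}\label{Layer}

Lemma~\ref{finish} is useful if the deficit is zero, or if we have saved enough tests to pay for it. The procedure of this section provides the first saving. Each of its outcomes either certifies many distinct defects or is more informative than the number of tests suggests.

\subsection{Pools that are likely to contain one defect}

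Call a distribution $(a_1,a_2,\ldots)$ on the positive integers \emph{$\mu$-sharp} if $a_i\le a_1\mu^{i-1}$ for all $i$. In this case $a_1\ge1-\mu$. Call a word of length $n$ \emph{heavy} if its weight exceeds $0.6n$, and \emph{light} otherwise.

The next lemma multiplies $\log(1/\mu)$ by a constant factor in one stage, using tests whose outcome is exactly uniform. It is the source of the double logarithm.

\begin{lemma}\label{sharp}
Let $\mu$ be smaller than a suitable absolute constant, let $n\eq\lfloor\log(1/\mu)\rfloor$, and let a random number $c$ have a $\mu$-sharp law. There is a distribution $\nu$ on $\{0,1\}^n$ such that:
\begin{enumerate}
\item the disjunctive sum $y$ of $c$ independent words drawn from $\nu$ is uniform;
\item a word drawn from $\nu$ is heavy with probability at most $1/20$;
\item the law of $c$ given $y$ is $0.01$-sharp for every $y$, and $\mu^{1.04}$-sharp for light $y$.
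\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For real functions on $\{0,1\}^n$ put
$$
(f*g)(y)\eq\sum_{x\vee x'=y}f(x)g(x'),\qquad\|f\|\eq2^n\max_y|f(y)|.
$$
The sum has at most $3^n$ terms, so $\|f*g\|\le(3/2)^n\|f\|\|g\|$. Let $U\equiv2^{-n}$ and $\theta\eq\mu(3/2)^n\le\mu^{0.4}$. Consider the map
$$
\Phi(f)\eq\frac1{a_1}\Bigl(U-\sum_{i\ge2}a_if^{*i}\Bigr)
$$
on the ball $\|f-U\|\le1/2$. There $\|\Phi(f)-U\|\le\mu/(1-\mu)+\sum_{i\ge2}\theta^{i-1}(3/2)^i=O(\theta)$, and the Lipschitz constant of $\Phi$ is at most $\sum_{i\ge2}i(3\theta/2)^{i-1}=O(\theta)$.

So $\Phi$ is a contraction of the ball. Its fixed point $\nu$ satisfies $U/2\le\nu\le3U/2$ and $\sum_ia_i\nu^{*i}=U$. The total mass $v>0$ of $\nu$ satisfies $\sum_ia_iv^i=1$, whence $v=1$. This proves 1). Property 2) follows from $\nu\le3U/2$ and the law of large numbers.

Let $(a_i')$ be the law of $c$ given $y$. We have $U^{*i}(y)=2^{-in}(2^i-1)^{|y|}$ and $2^i-1\le3^{i-1}$. Therefore, for $i\ge2$,
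$$
\frac{a_i'}{a_1'}=\frac{a_i\,\nu^{*i}(y)}{a_1\,\nu(y)}\le\bigl(4.5\,\mu\,2^{-n}3^{|y|}\bigr)^{i-1}.
$$
The base of this power is always at most $4.5\,\theta\le0.01$. For light $y$ it is at most $4.5\,\mu\,2^{-0.049n}\le\mu^{1.04}$.
\end{IEEEproof}

\subsection{Description of a layer}

In this section the tested objects are called \emph{symbols}. We view a procedure as a finite tree whose nodes are stages. The \emph{profile} of a symbol lists the tests of the tree that contain it. Profiles will be drawn independently from one distribution, and only profiles from its support are considered. A \emph{transcript} $\tau$ is a path from the root to a leaf, and $N(\tau)$ is the number of tests on it.

Let $b$ be a sufficiently large absolute integer constant, and put
$$
\lambda_i\eq-\ln(1-2^{-i}),\qquad\mu_0\eq\lambda_b,\qquad\mu_i\eq\mu_{i-1}^{1.04}.
$$
Let $r$ be the least integer with $\mu_r\le\eps\mu_0$, so that $r=O(\log\log(1/\eps))$. Let $w$ be an integer that is large in terms of $\eps$.

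There are $sw$ \emph{channels}. In each channel a symbol receives a Poisson set of \emph{points} on $[0,\ln2]$ with intensity $1/s$. Points in $[0,\lambda_b]$ are called \emph{inner}. We condition each symbol on having at most $w$ points in total, of which at least $0.9\cdot2^{-b}w$ are inner. For large $w$ this condition has probability at least $1/2$.

\textbf{First $b$ stages:} At stage $i$, each channel with no negative outcome so far tests the symbols that have a point of this channel in $[0,\lambda_i]$. (Nested Poisson intervals are familiar from splitting algorithms for multiple access; see \cite{Wolf}.) The channels with $b$ positive outcomes become \emph{live}. If there are fewer than $2^{-b-1}sw$ of them, we abort. To each live channel we attach the Poisson$(\lambda_b)$ law conditioned to be positive. This law is $\mu_0$-sharp.

\textbf{Next $r$ stages:} At the $i$-th of these stages, apply Lemma~\ref{sharp} with $\mu=\mu_{i-1}$ to the law attached to each live channel. Each inner point of the channel receives a new independent \emph{mark} drawn from the resulting $\nu$. Given its earlier choices, each symbol is conditioned on at most one tenth of its new marks being heavy. By Markov's inequality this condition has probability at least $1/2$.

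The channel tests the code in which the word of a symbol is the disjunctive sum of its new marks in that channel. We replace the attached law by the conditional law given the outcome, as in Lemma~\ref{sharp}. Only the channels with light outcomes stay live. If more than half of the outcomes are heavy, we abort.

\textbf{Last stage:} Divide the live channels into \emph{classes} with identical outcome histories. The number of classes is bounded in terms of $\eps$. Discard the classes with fewer than $s\sqrt w$ channels. At least $2^{-b-r-2}sw$ channels remain.

Consider a class of $m$ channels. They share a $\mu_r$-sharp law $(a_i)$; let $\bar c$ be its mean. Define $q\in(0,1)$ and $z$ by
\begin{equation}\label{qz}
\sum_ia_iq^i=\frac12,\qquad z\eq\left\lceil\frac{q\bar cm}s\right\rceil.
\end{equation}
A symbol with $c$ inner points in the class gives the final mark $0$ to a uniformly random set of $\min(c,z)$ of them, and the final mark $1$ to the others. Each channel tests the symbols that have a point with final mark $1$ in it. Let $m_0$ be the number of negative outcomes in the class.

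We define $k(\tau)\eq\min(s,\max\lceil m_0/z\rceil)$, where the maximum is over the remaining classes. If $\tau$ ends by aborting, we put $k(\tau)\eq0$.

\subsection{Analysis of a layer}

\begin{lemma}\label{layer}
There is an integer $Q$, depending only on $\eps$, with $2\le Q\le(\log(1/\eps))^{O(1)}$, such that the following holds. For a transcript $\tau$ put
$$
G(\tau)\eq N(\tau)+\frac wQ\bigl(s-k(\tau)-\lfloor\eps s\rfloor\bigr)_+.
$$
\begin{enumerate}
\item We have $G(\tau)\le Qws$.
\item Every set of symbols that produces $\tau$ has at least $k(\tau)$ members.
\item Let a set consist of $i\le s$ symbols with independent random profiles and at most $s-i$ symbols with fixed profiles. It produces $\tau$ with probability at most $2^{-G(\tau)+Qw(s-i)+o(sw)}$, as $w\to\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A channel performs at most $n_*=O(\log(1/\eps))$ tests. We take for $Q$ a large constant multiple of $n_*+2^{b+r}$. Then 1) holds.

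A live channel contains an inner point of a positive symbol. If its last outcome is negative, this point has final mark $0$. A symbol has at most $z$ such points in a class, which gives 2).

\textbf{An ideal model.} To prove 3), fix a transcript $\tau$ that the set can produce. We consider only the tests and marks along $\tau$. Put $u\eq w(s-i)$. Call a channel \emph{touched} if it contains a point of a fixed symbol. There are at most $u$ touched channels.

Remove the conditioning from the $i$ random symbols, and include the conditions in the event under study instead. This costs a factor of at most $2^{(r+1)s}=2^{o(sw)}$. Next add $s-i$ unconditioned random symbols, and include in the event that they have no points. This costs a factor $2^u$. From now on we count only the points of these $s$ random symbols. Our event implies the event $\cA$ that these points produce the outcomes of $\tau$ in all untouched channels.

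In the \emph{ideal model} we also replace the final marks by independent bits, equal to $0$ with the probability $q$ of their class. In this model the channels are independent. The interval $[0,\lambda_l]$ of a channel is occupied with probability $2^{-l}$. Together with Lemma~\ref{sharp} and (\ref{qz}), this shows that the outcome of a channel at each stage is uniform, given that its earlier outcomes agree with $\tau$. It also shows that the attached law is the conditional law of the number of inner points. Hence, in the ideal model,
\begin{equation}\label{ideal}
\Pr(\cA)\le2^{-N(\tau)+n_*u}.
\end{equation}

\textbf{Aborted transcripts.} Here no final marks occur, so we are already in the ideal model. Let $Y$ be the number of points in touched channels. It is a Poisson variable with mean at most $u\ln2$, independent of the untouched channels, and so $\E2^Y\le2^u$. The \emph{excess} of a channel is its number of inner points minus one.

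Suppose that $\tau$ aborts after stage $b$. Put $M\eq2^{-b-1}sw$, and let $X$ be the total excess of the untouched live channels. On our event there are at least $1.8M-u$ inner points, all in live channels. So $M+X+Y\ge1.8M-u$.

Suppose that $\tau$ aborts later. Let $M$ be the number of channels tested at that stage, and let $X$ be the total excess of the untouched ones. A heavy outcome requires a touched channel, a positive excess, or a heavy mark. So on our event $M/2\le u+X+(M+X+Y)/10$.

In both cases $X+Y+u\ge M/3$ and $M\ge2^{-b-r-1}sw$. Given $\cA$, the variable $X$ comes from at most $M$ independent channels with $0.01$-sharp laws. Thus $\E[2^X\mid\cA]\le0.98^{-M}\le2^{M/12}$, and
$$
\Pr(X+Y+u\ge M/3\mid\cA)\le2^{-M/4+2u}.
$$
With (\ref{ideal}) and the choice of $Q$, this proves 3) for aborted transcripts.

\textbf{Complete transcripts: the likelihood ratio.} Write $\mu=\mu_r$. In the following estimates for one class, the hidden constants do not depend on $b$. We have $\bar c=1+O(\mu)$ and $1/2\le q\le1/2+O(\mu)$.

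Let the class contain $W$ inner points, of which $Z$ have final mark $0$. Given the positions and the earlier marks of all points, their owners are independent and uniform among the $s$ symbols. So the true final marks are exchangeable within a class and independent between classes. Their likelihood ratio with respect to the ideal model is therefore the product, over the classes, of
$$
\Lambda\eq\frac{P_W(Z)}{\binom WZq^Z(1-q)^{W-Z}}.
$$
Here $P_W$ is the law of $\sum_{v=1}^s\min(c_v,z)$, where $c_1,\ldots,c_s$ are the occupancy numbers of $W$ balls thrown into $s$ bins. It remains to bound $\E[\Lambda\mid\cA]$ in the ideal model.

Put $D\eq sz-Z$, $x\eq W-\bar cm$ and $\psi(x)\eq\min(x^2/m,|x|)$. If $\Lambda>0$, then $D\ge0$. We claim that in this case, for an absolute constant $B\ge1$,
\begin{equation}\label{ratio}
\ln\Lambda\le-0.05D+B\psi(x)+O(s+\log w).
\end{equation}
If $|x|>m/1000$, then $\Lambda\le e^W$ and $W+D=O(\psi(x))$, so (\ref{ratio}) holds.

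Otherwise $sz\le0.505W$, because $sz\le(1/2+O(\mu)+w^{-1/2})m$. Since $1-e^{-1.5}>0.776$, the occupancy numbers satisfy
$$
\E\,e^{1.5\sum_v(z-c_v)_+}\le\sum_{I\subseteq[s]}\E\,e^{1.5\sum_{v\in I}(z-c_v)}\le\sum_{I\subseteq[s]}e^{|I|(1.5z-0.776W/s)}\le2^s.
$$
Hence $P_W(Z)\le2^se^{-1.5D}$.

The denominator of $\Lambda$ is at least $e^{-W\,\mathrm{KL}(Z/W\|q)}/(W+1)$, where $\mathrm{KL}$ is the binary divergence in nats. We have $\mathrm{KL}(y\|1/2)\le4\ln2\,(y-1/2)^2$, and $\mathrm{KL}(y\|q)/(y-q)^2$ extends continuously to $[0,1]\times[1/3,2/3]$. So $\mathrm{KL}(y\|q)\le2.8(y-q)^2$ when $b$ is large. Also $Z-qW=-D-qx+O(s)$ and $D\le0.505W$. Using $(f+g)^2\le1.02f^2+51g^2$, we obtain
$$
W\,\mathrm{KL}(Z/W\|q)\le2.8\cdot1.02\,D^2/W+O(x^2/m+s)\le1.45D+O(\psi(x)+s).
$$
This proves (\ref{ratio}).

\textbf{Complete transcripts: removing the bias of $x$.} The conditional mean of $x$ depends on the last outcomes. We replace $x$ by a statistic whose conditional mean does not.

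For an untouched channel of the class, let $c$ be its number of inner points and $\zeta$ its number of final marks $0$. We condition throughout on its earlier outcomes. Let $c^-=1+O(\mu)$ be the mean of $c$ given a negative last outcome, and put
$$
\gamma\eq\frac{c^--\bar c}{c^--q\bar c}=O(\mu),\qquad\xi\eq(c-\bar c)-\gamma(\zeta-q\bar c).
$$
The mean of $\xi$ is zero. Its mean given a negative last outcome is also zero, because then $\zeta=c$. Consequently $\xi$ has mean zero given either last outcome.

Given either outcome, $\Pr(c=l)\le2\mu^{l-1}$. Moreover, $|\xi|\le2c$ always, and $\xi=O(\mu)$ if $c=1$. Thus $\E[\xi^2e^{8B|\xi|}\mid\cA]=O(\mu)$. For large $b$ this gives
$$
\E[e^{\theta\xi}\mid\cA]\le e^{\theta^2/(16B)}\qquad\text{for }|\theta|\le8B.
$$
Let $\Xi$ be the sum of $\xi$ over the untouched channels of the class. The Chernoff bound with $\theta=\pm8B\min(y/m,1)$ yields $\Pr(|\Xi|\ge y\mid\cA)\le2e^{-4B\psi(y)}$. Therefore
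\begin{equation}\label{Xi}
\E[e^{2B\psi(\Xi)}\mid\cA]\le3.
\end{equation}

Now let $T$ be the number of touched channels of this class, $Y$ the number of points in them, and $X$ the total excess of its untouched channels. The sum of the expression $\xi$ over all $m$ channels equals $x+\gamma D+O(s)$. Hence $|x-\Xi|\le|\gamma|D+O(s+T+Y)$. The function $\psi$ is $2$-Lipschitz, and $2B|\gamma|\le0.01$ for large $b$. So (\ref{ratio}) gives
\begin{equation}\label{ratio2}
\ln\Lambda\le-0.04D+B\psi(\Xi)+O(s+\log w+T+Y).
\end{equation}

\textbf{Complete transcripts: the saving.} On $\cA$ we have $Z\le m_0+2X+Y$. Indeed, an untouched channel with one inner point contributes to $Z$ only if its last outcome is negative, and one with $c\ge2$ inner points contributes at most $2(c-1)$. Also $m_0\le k(\tau)z$, since $\tau$ can be produced by at most $s$ symbols. Thus
$$
D\ge(s-k(\tau))z-2X-Y.
$$
We apply (\ref{ratio2}) once with this inequality and once with $D\ge0$, and keep the better result. We have $z\ge m/(2s)$ and $\E[e^X\mid\cA]\le e^{O(\mu m)}$. The Poisson variable $Y$ is independent of $X$, $\Xi$ and $\cA$, and it contributes a factor $e^{O(T)}$. By (\ref{Xi}) and the Cauchy--Schwarz inequality,
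$$
\ln\E[\Lambda\mid\cA]\le-\frac m{50s}\bigl(s-k(\tau)-O(\mu s)\bigr)_++O(s+\log w+T).
$$
Since $\mu\le\eps\mu_0$, the term $O(\mu s)$ is at most $\eps s/2$ for large $b$. Every integer $j$ satisfies $(j-\eps s/2)_+\ge\frac12(j-\lfloor\eps s\rfloor)_+$. The classes are independent given $\cA$, so
$$
\ln\E\Bigl[\prod\Lambda\Bigm|\cA\Bigr]\le-\frac{2^{-b-r-2}w}{100}\bigl(s-k(\tau)-\lfloor\eps s\rfloor\bigr)_++O(u)+o(sw).
$$
With (\ref{ideal}) and the choice of $Q$, this proves 3).
\end{IEEEproof}

\section{Optimal searching of $s$ defects}\label{Search}

We now prove Theorem~\ref{main}. Put $L\eq\lceil\log(t/s)\rceil$, and add non-defective elements so that $t=s2^L$. As $L\to\infty$, set
$$
F\eq\left\lfloor\frac L{4C_1}\right\rfloor,\qquad w\eq\lceil\sqrt L\rceil,\qquad\ell\eq2Qw,\qquad A\eq\left\lfloor\frac{\eta F}{Qw}\right\rfloor.
$$
We use $A$ independent \emph{layers}. Layer $a$ labels the elements by a uniformly random bijection $\pi_a:[t]\to[s]\times\{0,1\}^L$. A \emph{box of depth $D$} in this layer is the set of elements whose labels have a given first coordinate and given first $D$ bits. The symbols of the layer are the label prefixes of depth $\ell$. Each symbol receives an independent profile as in Section~\ref{Layer}, and an element joins the tests of its symbol.

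The next lemma lets us fix all these random choices in advance. It uses high moments, in the manner of \cite{JOR}. Related bounds on the hypergraph of consistent sets appear in \cite{V19,V20}.

\begin{lemma}\label{count}
The labels and profiles can be chosen so that the following holds. Let $a$ be any layer, let $\Omega$ be a union of at most $s$ of its boxes of depth $L-F$, and let $K\subseteq\Omega$. Let $\tau_{a'}$, $a'\ne a$, be any transcripts of the other layers. Then the number of sets $S$ with $|S|\le s$ and $K\subseteq S\subseteq\Omega$ that produce these transcripts is at most
$$
2^{(s-|K|)F-G_0+\eta F|K|+o(sL)},\qquad\text{where }G_0\eq\sum_{a'\ne a}G(\tau_{a'}).
$$
\end{lemma}
\begin{IEEEproof}
Fix $a$ and condition on $\pi_a$. Fix $\Omega$, the transcripts, and $K$ with $|K|\le s$. Let $\Gamma$ be the number in question. Take a set $R\supseteq K$ with $|R|\le Ls$. In all other layers, reveal the labels of $R$ and the profiles of their symbols.

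Consider a set $S$ with $i$ elements outside $R$, so that $i\le s-|K|$. In a layer $a'\ne a$, reveal the labels of these elements one at a time. Each of them falls on a symbol already seen with conditional probability at most $(L+1)2^{-\ell}$. If this happens $J$ times, then
$$
\E\,2^{QwJ}\le\bigl(1+(L+1)2^{-Qw}\bigr)^s\le2^s.
$$
The set $S$ has $i-J$ symbols with unrevealed profiles and at most $s-i+J$ other symbols. Apply Lemma~\ref{layer}, average over $J$, and multiply over the layers. Since $AQw\le\eta F$, the set $S$ produces the transcripts with conditional probability at most $2^{-G_0+\eta F(s-i)+o(sL)}$.

There are at most $(eL)^s$ choices of $S\cap R$, and at most $\binom{s2^F}i\le e^s2^{iF}$ choices of $S\setminus R$. The resulting bound increases with $i$. So the conditional mean of $\Gamma$ is at most
$$
\Gamma_0\eq2^{(s-|K|)F-G_0+\eta F|K|+o(sL)}.
$$
Expand $\Gamma^L$ as a sum over sequences of $L$ sets. Apply this estimate repeatedly, taking for $R$ the union of $K$ and the preceding sets. We get $\E\,\Gamma^L\le\Gamma_0^L$, and so $\Pr(\Gamma>2^{cs}\Gamma_0)\le2^{-csL}$ for any constant $c$.

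The number of choices of $a$, $\Omega$, $K$ and the transcripts is $2^{O(sL)}$. A union bound with large $c$ completes the proof.
\end{IEEEproof}

Fix such labels and profiles. The strategy is now deterministic, and it has three parts.

\textbf{First part:} Run all layers in parallel. Choose a layer $a$ with the largest $k(\tau_a)$, and find its positive boxes of depth $\ell$ by Lemma~\ref{two}. This takes $O(s\ell)=o(sL)$ tests. If there are none, then $\Sun$ is empty. Otherwise these boxes are our first cells. Let $j_0$ be their deficit. By Lemma~\ref{layer}, $j_0\le s-k(\tau_{a'})$ for every layer $a'$.

Let $N'$ be the number of tests of this part. Let $G$ be $G_0$ minus the term $o(sL)$ of Lemma~\ref{count}, which we may take to be nonnegative. Then $|G|\le\eta sF$. Layer $a$ itself uses only $o(sL)$ tests, so
\begin{equation}\label{part1}
N'\le G-\rho_0\bigl(j_0-\lfloor\eps s\rfloor\bigr)+o(sL),\qquad\rho_0\eq\frac{(A-1)w}Q.
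\end{equation}
Note that $\rho_0=\Theta(L/Q^2)$ and $\rho_0\le L$.

\textbf{Second part:} We increase the saving per unit of deficit from $\rho_0$ to at least $L/4$. At the start of a round, the cells are the positive boxes of some depth $D$ in layer $a$. Let there be $k=s-j$ of them, and put
$$
\rho\eq\rho_0+\frac{D-\ell}2,\qquad\Delta\eq\min\left(\left\lfloor\frac\rho{8C_0^2}\right\rfloor,\ L-F-D\right).
$$
The round finds the positive boxes of depth $D+\Delta$. Denote their deficit by $j'$.

As in \cite{DVPS16}, assign distinct words of equal weight and length $\Delta+O(\log L)$ to the $2^\Delta$ sub-boxes of each cell, and test this code on each cell separately. If a cell has one positive sub-box, the outcome identifies it. Otherwise the outcome has larger weight, and we say that the cell \emph{splits}. The split cells contain at most $2(j-j')$ positive sub-boxes in total.

Apply Lemma~\ref{two} to the sub-boxes of the split cells with $d=j/(2C_0)$. This takes at most $j\Delta/2+O(s)$ tests. If it reports more than $d$ positive sub-boxes, then $j<4C_0(j-j')$. In that case apply the lemma again with $d=2j$, using at most $8C_0^2(j-j')\Delta+O(s)\le\rho(j-j')+O(s)$ tests.

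Thus the round has at most $5$ stages, and its number of tests is at most
$$
k\Delta+\frac{j\Delta}2+\rho(j-j')+O(s\log L)\ \le\ s\Delta+\rho j-\Bigl(\rho+\frac\Delta2\Bigr)j'+O(s\log L).
$$
We stop at depth $L-F$. Every round except the last multiplies $\rho$ by at least $1+1/(32C_0^2)$, and $\rho\le2L$ throughout. So there are $O(\log Q)$ rounds. Let $j$ and $\rho$ now denote the final values. The bounds telescope, and this part uses
\begin{equation}\label{part2}
N''\le s(L-F)+\rho_0j_0-\rho j+o(sL)
\end{equation}
tests, where $\rho\ge(L-F-\ell)/2\ge L/4\ge C_1F$.

\textbf{Third part:} Each cell now has $2^F$ elements. Let $H$ consist of the sets of size at most $s$ that lie in the union of the cells, meet every cell, and produce the observed transcripts in all layers other than $a$. By Lemma~\ref{count}, $H$ satisfies (\ref{deg}). Lemma~\ref{finish} finds $\Sun$ with
\begin{equation}\label{part3}
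N'''\le sF-G+C_1jF+o(sL)
\end{equation}
tests.

Adding (\ref{part1}), (\ref{part2}) and (\ref{part3}), we obtain
$$
N'+N''+N'''\le sL+\rho_0\lfloor\eps s\rfloor+o(sL)\le\bigl(s+\lfloor\eps s\rfloor\bigr)L\,(1+o(1)).
$$
The number of stages is at most $(b+r+3)+O(\log Q)+4=O(\log\log(1/\eps))$. Theorem~\ref{main} is proved.

To prove Corollary~\ref{exact}, fix $0<\delta\le1/4$. For $s\ge1/\delta$, apply the theorem with $\eps=\delta$. For each of the finitely many smaller $s$, apply it with $\eps=1/(2s)$. In all cases $p\ge C\log\log(2s)$ stages suffice, and $N_p(t,s)\le(1+2\delta)s\log(t/s)$ once $t/s$ is large in terms of $\delta$. The matching lower bound is (\ref{info}).

\section{Fixed number of defects}\label{Fixed}

Finally, we prove Corollary~\ref{explicit}. Fix $s$, and let $p\eq\lceil C\log\log(2s)\rceil$. Let $n=n(t)=o(\log t)$ tend to infinity so slowly that exhaustive search finds an optimal $p$-stage strategy for $2^n$ elements in time $O(\log t)$. By Corollary~\ref{exact}, this strategy uses $sn(1+o(1))$ tests.

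\textbf{First $p$ stages:} Write the elements as words of length $\lceil(\log t)/n\rceil$ over an alphabet of size $2^n$. Run the small strategy on all coordinates in parallel. This takes $s\log t(1+o(1))$ tests and leaves at most $s$ possible letters in each coordinate. So the remaining elements can be indexed by strings of $o(\log t)$ bits.

\textbf{Stage $p+1$:} Encode these strings by a code of positive rate and relative distance greater than $1-1/s^2$, over an alphabet whose size depends only on $s$. Such codes can be constructed and encoded in polynomial time \cite{ABNNR}. For each position and each letter, test the remaining elements that have this letter in this position. By the distance property, all defects have different letters in some position. Hence the same is true of any position with the largest number of positive letters.

\textbf{Stage $p+2$:} Each positive pool of such a position contains exactly one defect. Read off its index with one test per bit.

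The last two stages use $o(\log t)$ tests, and all computations take time polynomial in $\log t$. Corollary~\ref{explicit} follows.

\end{document}
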